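\documentclass[aps,pra,twocolumn,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\ve}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wh}{\widehat}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Ntyp}{N_{\mathrm{typ}}}

\begin{document}

\title{Tight Typical-Case Sample Complexity for\\
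Distributed Inner Product Estimation with Local Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many copies are needed to estimate $\tr[\rho\sigma]$ with
single-qubit measurements when $\rho$ is a typical $n$-qubit pure state and
$\sigma$ is arbitrary. The standard estimator uses the only Hamming-distance
kernel that is unbiased on all inputs. Its variance calls for order
$\sqrt{2.5^n}$ copies even on Haar-random states, whereas global measurements
need $\sqrt{2^n}$. We remove this exponential gap by counting only pairs of
outcomes at bounded Hamming distance. For a fixed additive error
$\ve\in(\ve_j,\ve_{j-1})$, the sample complexity is $\Theta(\sqrt{n^j2^n})$.
The thresholds $\ve_{-1},\ve_0,\ldots$ solve a one-variable approximation
problem. They begin $1/2,1/6,1/20,1/70$ and decay as $3^{-j}$ up to a factor
$\cO(\sqrt j)$. A number of random Pauli settings independent of $n$ attains
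this rate. The lower bound holds for all adaptive separable measurements,
including feed-forward between qubits, with arbitrary post-processing.
\end{abstract}

\maketitle

\section{Introduction}

In distributed inner product estimation (DIPE), Alice holds copies of an unknown
$n$-qubit state $\rho$, Bob holds copies of an unknown state $\sigma$, and they
must estimate $\tr[\rho\sigma]$ without exchanging qubits. This is how the
outputs of separate quantum processors are compared~\cite{elben,zhu}. With
measurements that entangle all $n$ qubits, the optimal number of copies at error
$\ve$ is $\Theta(\max\{\ve^{-2},2^{n/2}/\ve\})$~\cite{anshu}. This work asks
what is lost, for almost all states, when the qubits are measured one at a time.

The protocol based on local randomized measurements (LRM)~\cite{elben} assigns
the weight $2^n(-1/2)^D$ to a pair of outcomes at Hamming distance $D$. Huang,
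Wang, and Xu~\cite{hwx} proved that no other Hamming-distance kernel is unbiased
on all inputs. They obtained worst-case bounds of $\cO(\sqrt{5.25^n})$ copies
for Clifford sampling and $\cO(\sqrt{3.81^n})$ for Haar sampling. Acharya
\emph{et al.}~\cite{acharya} sharpened their analysis of independent Pauli
shadows at high precision. Closest to our setting, Zheng \emph{et
al.}~\cite{zheng} averaged the variance of the same kernel over Haar-random
inputs and obtained $\cO(\sqrt{2.5^n})$ copies. Their protocols that reach
$\cO(\sqrt{2^n})$ use entangling circuits. All these local bounds exceed the
global rate exponentially.

The uniqueness theorem of Ref.~\cite{hwx} demands exactness on every input. This
suggests a question: \emph{how much of the unique kernel does a typical state
need?} We require success for almost every pure $\rho$ and for every $\sigma$,
which may depend on $\rho$ in any way. These quantifiers are familiar from the
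certification of a known target~\cite{hps}, but here neither state is known.

The answer comes in three parts. First, we construct kernels that use only the
distances $0,\ldots,j$ and associate with them an error threshold $\ve_j$.
Second, we show that $\cO(\sqrt{n^j2^n})$ copies reach every fixed error above
$\ve_j$. Only the post-processing and the shot allocation of the standard
experiment change. Third, we prove that no adaptive separable protocol does
better. The typical cost of locality is therefore polynomial in $n$, and it
gains a factor $\sqrt n$ at each threshold. Tab.~\ref{tab:summary} lists the
first cases.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{llll}
\toprule
\textbf{Measurements} & \textbf{Inputs and error} & \textbf{Scaling in $n$} & \textbf{Source}\\
\midrule
Global & all inputs & $\Theta(\sqrt{2^n})$ & \cite{anshu}\\
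Local Haar, unbiased kernel & all inputs & $\cO(\sqrt{3.81^n})$ & \cite{hwx}\\
Local Clifford or Haar, unbiased kernel & Haar average & $\cO(\sqrt{2.5^n})$ & \cite[Lem.~7]{zheng}\\
\midrule
Optimal local protocol & typical $\rho$, $\;1/6<\ve<1/2$ & $\Theta(\sqrt{2^n})$ & Cor.~\ref{cor:main}\\
Optimal local protocol & typical $\rho$, $\;1/20<\ve<1/6$ & $\Theta(\sqrt{n\,2^n})$ & Cor.~\ref{cor:main}\\
Optimal local protocol & typical $\rho$, $\;1/70<\ve<1/20$ & $\Theta(\sqrt{n^2\,2^n})$ & Cor.~\ref{cor:main}\\
Optimal local protocol & typical $\rho$, $\;\ve_j<\ve<\ve_{j-1}$ & $\Theta(\sqrt{n^j\,2^n})$ & Cor.~\ref{cor:main}\\
\bottomrule
\end{tabular}
\caption{\textbf{Copies per party for DIPE at fixed error and confidence.}
In the lower block, $\sigma$ is arbitrary. Its upper bounds use nonadaptive
Pauli measurements, and its lower bounds cover all adaptive separable protocols.}
\label{tab:summary}
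\end{table*}

Several ideas are borrowed. For $j=0$ our kernel is, up to a constant, the
collision statistic of the global protocol~\cite{elben,anshu}. Pairing
polynomial approximation with moment matching is a standard method in functional
estimation~\cite{wuyang}. Our one-variable problem resembles population
recovery~\cite{psw}, which Flammia and O'Donnell~\cite{fo} applied to Pauli
errors observed in random Pauli bases. The main new tools are a moment bound that
holds uniformly in $\sigma$ (Lem.~\ref{lem:low}) and an urn description of
adaptive measurements on a Haar-random state (Lem.~\ref{lem:urn}).

\textbf{Organization.} Sec.~\ref{sec:framework} fixes the model.
Sec.~\ref{sec:results} gives the kernels and the two bounds.
Sec.~\ref{sec:comparison} compares them with the unbiased kernel and with global
measurements. Proofs are in the appendices.

\textbf{Notation and conventions.} Put $d=2^n$ and
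$\cP_n=\{I,X,Y,Z\}^{\otimes n}$. The weight $|P|$ counts the nonidentity factors
of $P$, and $\rho_P:=\tr[\rho P]$. The sign $\chi(E,P)$ is defined by
$EPE=\chi(E,P)P$. We abbreviate $\proj\psi$ to $\psi$. The symbol $\|\cdot\|_p$
is the Schatten norm of a matrix or the $\ell_p$ norm of a sequence. Constants
$C$ may change between lines. In the upper bound, these and all implied
constants may depend on $j$. In the lower bound they are absolute.

\section{DIPE with Local Measurements on Typical Inputs}
\label{sec:framework}

Under single-qubit Clifford sampling, a setting is a uniformly random string
$U\in\{X,Y,Z\}^n$ of measurement axes, shared by both parties. Let $p_U^\rho$
and $p_U^\sigma$ be the outcome distributions on $\{0,1\}^n$. With $N_U$
independent settings, $N_M$ shots for each, and a real kernel $f$, the estimate is
\begin{align}
\wh X_f=\frac1{N_UN_M^2}\sum_{l=1}^{N_U}\sum_{i,k=1}^{N_M}
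f(\bm s_{l,i},\bm t_{l,k}).
\end{align}
Each party spends $N=N_UN_M$ copies. For independent $\bm s\sim p_U^\rho$ and
$\bm t\sim p_U^\sigma$, set $\mu_U=\bE_{\bm s,\bm t}f$,
$J_A=\bE_{\bm s}(\bE_{\bm t}f)^2$, and $J_B=\bE_{\bm t}(\bE_{\bm s}f)^2$.
Sorting the terms of the second moment by repeated shot indices, as in
Ref.~\cite[Appx.~A]{hwx}, gives for every kernel
\begin{align}
\label{eq:variance}
N_U\Var[\wh X_f]\le
\bE\mu_U^2+\frac{\bE[J_A+J_B]}{N_M}+\frac{\bE f^2}{N_M^2}.
\end{align}

Our lower bound concerns a much larger class. A \emph{separable protocol}
repeatedly selects a party and measures one fresh copy of that party's state. It
uses a finite POVM $\{\omega_y\proj y\}_y$ in which each $|y\rangle$ is a product
of $n$ single-qubit unit vectors. The party and the POVM may depend on shared
randomness and on all earlier outcomes. The output is any function of the record.
Every finite POVM with fully separable effects has a refinement of this form. In
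particular, the basis for one qubit may depend on outcomes already obtained from
the same copy.

\begin{definition}
\label{def:typ}
$\Ntyp(n,\ve)$ is the least $N$ for which there are a separable protocol using at
most $N$ copies per party and a set $\cG$ of pure states of Haar measure at least
$0.99$ with the following property. For every $\rho\in\cG$ and every state
$\sigma$, the output is within $\ve$ of $\tr[\rho\sigma]$ with probability at
least $2/3$.
\end{definition}

\section{Main Results for DIPE on Typical Inputs}
\label{sec:results}

We begin with the kernels, since the approximation problem that selects them
also supplies the hard instances.

\subsection{Truncated Hamming distance kernels}
\label{sec:kernels}

For a real function $g$ supported on $\{0,\ldots,j\}$, define
\begin{align}
\label{eq:kernel}
f_g(\bm s,\bm t):=d\,g(D(\bm s,\bm t))-\bar g,\qquad
\bar g:=\sum_{i\le j}\binom ni g(i),
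\end{align}
where $D$ is the Hamming distance. Let $\alpha_U(E)$ count the qubits on which
$E\in\cP_n$ anticommutes with the measured axis. This is the number of outcome
bits that the error $E$ flips. Appx.~\ref{app:expansions} shows that the
one-setting mean of $f_g$ is
\begin{align}
\label{eq:error-expansion}
\mu^g_U=\sum_{E\in\cP_n}g(\alpha_U(E))\Big(\tr[E\rho E\sigma]-\frac1d\Big).
\end{align}
If $|E|=k$, then $\alpha_U(E)\sim\mathrm{Bin}(k,2/3)$, so
\begin{align}
\label{eq:response}
\bE_U\,g(\alpha_U(E))=3^{-k}q(k),\quad
q(k):=\sum_{i\le j}2^ig(i)\binom ki .
\end{align}
Every polynomial $q$ of degree at most $j$ arises from exactly one $g$. The
untruncated choice $g(i)=(-1/2)^i$ would give $q(k)=\delta_{k,0}$ and isolate
$E=\bI$. With finitely many distances, the best approximation has error
\begin{align}
\label{eq:threshold}
\ve_j:=\min_{c\in\bR,\ \deg q\le j}\ \sup_{k=0,1,\ldots}
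\big|c+3^{-k}q(k)-\delta_{k,0}\big| .
\end{align}
For $j=-1$ we take $q=0$. The next lemma is proved in Appx.~\ref{app:thresholds}.

\begin{lemma}
\label{lem:thresholds}
One has $\ve_{-1}=1/2$, $\ve_0=1/6$, $\ve_1=1/20$, and $\ve_2=1/70$.
For every $j\ge0$,
\begin{align}
\label{eq:threshold-rate}
\frac{3^{-(j+1)}}{6\sqrt{j+1}}\le\ve_j\le3^{-(j+1)} .
\end{align}
\end{lemma}

Fix a minimizer $(c,q)$, let $g$ correspond to $q$, and put $f^{(j)}:=f_g+c$.
The first three choices are
\begin{align*}
j=0:&\quad g=(1), && c=-\tfrac16,\\
j=1:&\quad g=(\tfrac9{10},-\tfrac9{20}), && c=\tfrac1{20},\\
j=2:&\quad g=(1,-\tfrac{16}{35},\tfrac{29}{140}), && c=-\tfrac1{70}.
\end{align*}
They are close to the initial weights $(1,-\frac12,\frac14)$ of the unbiased kernel.

\subsection{DIPE with single-qubit Clifford ensemble}
\label{sec:upper}

The proofs for this subsection are in Appx.~\ref{app:upper}.

\begin{theorem}
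\label{thm:upper}
Fix $j\ge0$. For all large $n$ there is a set $\cG_n$ of pure states, invariant
under Pauli conjugation and of Haar measure $1-e^{-\Omega(n)}$, with the
following property. For every $\rho$ in the convex hull of $\cG_n$ and every
state $\sigma$,
\begin{align}
\big|\bE\wh X_{f^{(j)}}-\tr[\rho\sigma]\big|\le\ve_j+e^{-\Omega(n)},
\label{eq:bias}
\end{align}
and
\begin{align}
\Var[\wh X_{f^{(j)}}]\le\frac C{N_U}
\Big(1+\frac{n^{2j+2}(4/3)^n}{N_M}+\frac{n^j2^n}{N_M^2}\Big).
\label{eq:var-upper}
\end{align}
\end{theorem}

Choose $N_M=\lceil\sqrt{n^j2^n}\rceil$. Because $4/3<\sqrt2$, the variance is
then $\cO(1/N_U)$. For fixed $\ve>\ve_j$ and large $n$, Chebyshev's inequality
gives failure probability at most $\delta$ with
\begin{align}
\label{eq:copies}
N=\cO\!\left(\frac{\sqrt{n^j2^n}}{\delta(\ve-\ve_j)^2}\right),
\end{align}
and $N_U$ does not grow with $n$. The convex hull contains the image of every
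state of $\cG_n$ under every Pauli channel, so both devices may be noisy.

The mechanism is that low-weight errors send a typical state to nearly orthogonal
states. Their total weight in Eq.~\eqref{eq:error-expansion} is at most $1+o(1)$,
whatever $\sigma$ is, and Eq.~\eqref{eq:threshold} bounds their effect. Most of
the proof goes into showing that the remaining terms cancel, uniformly in
$\sigma$ and in mean square over $U$.

\subsection{DIPE with adaptive separable measurements}
\label{sec:lower}

The proofs for this subsection are in Appx.~\ref{app:lower}.

Up to order $\sqrt d$ copies, single-copy measurements cannot distinguish a
Haar-random state from $\bI/d$~\cite{cchl,akresh}. We need a description of the
outcomes that remains valid beyond that point. For one fixed basis, they follow
a P\'olya urn exactly~\cite{bm}. An approximate version survives arbitrary
changes of basis.

\begin{lemma}
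\label{lem:urn}
Measure $m$ copies of a Haar-random state in $\mathbb C^d$ one at a time, using
adaptively chosen finite rank-one POVMs. Let $x_1,x_2,\ldots$ be the unit vectors
of the observed effects. In the \emph{urn process}, the same measurement rule is
applied, but copy $t+1$ is prepared in the state
\begin{align}
\frac1{d+t}\Big(\bI+\sum_{i\le t}\proj{x_i}\Big).
\end{align}
The two records have total variation distance at most $Cm^{11/4}d^{-3/2}$.
\end{lemma}

Thus, for $m\ll d^{6/11}$, each copy behaves either as white noise or as the
projector of one earlier outcome. We give Alice a Haar-random state and Bob the
same state after a random number of single-qubit errors. The dual of
Eq.~\eqref{eq:threshold} provides two laws for that number. They give different
overlaps, but act almost identically on product states in Hilbert--Schmidt norm.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $n_0$ such that, for $n\ge n_0$, $j\ge0$, and
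$0<\ve\le\ve_{j-1}-1/n$,
\begin{align}
\Ntyp(n,\ve)\ge\frac1{40}\sqrt{(n/j)^j\,2^n},
\end{align}
where $(n/j)^j$ means $1$ if $j=0$.
\end{theorem}

Combining Thm.~\ref{thm:lower} with Eq.~\eqref{eq:copies} answers our question.

\begin{corollary}
\label{cor:main}
For fixed $j\ge0$ and fixed $\ve\in(\ve_j,\ve_{j-1})$,
\begin{align}
\Ntyp(n,\ve)=\Theta\big(\sqrt{n^j2^n}\big).
\end{align}
By Lem.~\ref{lem:thresholds}, $j=\log_3(1/\ve)+\cO(\log\log(1/\ve))$ as $\ve\to0$.
\end{corollary}

\section{Comparison with Unbiased Kernels and Global Measurements}
\label{sec:comparison}

No shot allocation gives the unbiased kernel a comparable variance. For
$\rho=\sigma=\psi$, Ref.~\cite{hwx} gives
$\bE f^2=\sum_{S\subseteq[n]}2^{n-|S|}\tr[\psi_S^2]$, where $\psi_S$ is the
reduced state on $S$. This is at least $2.5^n$. Jensen's inequality gives
$\bE J_A,\bE J_B,\bE\mu_U^2\ge1$. The exact four-term variance formula of
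Ref.~\cite{hwx} then yields $\Var[\wh X_f]\ge(2.5^n-1)/N^2$ for every $\psi$.

Global measurements still keep an advantage, which becomes superpolynomial at
inverse-polynomial error.

\begin{corollary}
\label{cor:quasi}
$\Ntyp(n,n^{-1/2})\ge2^{n/2}n^{\Omega(\log n)}$. In particular, no separable
protocol solves worst-case DIPE with $2^{n/2}\,\mathrm{poly}(n,1/\ve)$ copies.
\end{corollary}

To see this, take $j=\lfloor\frac13\log_3n\rfloor$ in Thm.~\ref{thm:lower}.
Lem.~\ref{lem:thresholds} gives $\ve_{j-1}\ge2n^{-1/2}$ for large $n$. At the
same error, global measurements need only $\cO(\sqrt{n2^n})$ copies~\cite{anshu}.

\section{Conclusions}

For a typical state, about $\log_3(1/\ve)$ Hamming distances are enough to
estimate its overlap with any other state. Keeping only those distances lowers
the base of the local sample complexity from $\sqrt{2.5}$ to the optimal
$\sqrt2$. The remaining polynomial factor is necessary, even with adaptivity,
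feed-forward, and nonlinear post-processing.

Our upper bound is asymptotic in $n$, and its constants have not been optimized.
It does not cover structured inputs such as product or GHZ states, so it leaves
the worst-case upper bounds unchanged. We have also not determined the rate when
$\ve$ equals a threshold. A further question is how deep a random circuit must be
before its output satisfies Thm.~\ref{thm:upper}.

\clearpage
\onecolumngrid
\appendix

\begin{center}
{\large\bf Supplemental Material}
\end{center}

Appx.~\ref{app:thresholds} analyzes the thresholds and their dual measures.
Appx.~\ref{app:upper} proves the upper bound. Appx.~\ref{app:lower} proves the
urn approximation and the lower bound.

\section{Truncated Hamming distance kernels}
\label{app:thresholds}

\subsection{The dual problem}

Let $\overline{\mathbb N}=\{0,1,\ldots\}\cup\{\infty\}$ be the one-point
compactification. The functions $k\mapsto c+3^{-k}q(k)$ with $\deg q\le j$ form a
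finite-dimensional subspace of $C(\overline{\mathbb N})$. The number $\ve_j$ is
the distance from $\delta_{k,0}$ to this subspace, so the minimum in
Eq.~\eqref{eq:threshold} is attained. For probability measures $\nu,\nu'$ on
$\overline{\mathbb N}$, write
\begin{align}
\label{eq:h}
h(\xi)=\sum_{k<\infty}h_k\xi^k,\qquad h_k=\nu_k-\nu'_k .
\end{align}
Since $\sum_kh_k3^{-k}k(k-1)\cdots(k-i+1)=3^{-i}h^{(i)}(1/3)$, the measure
$\nu-\nu'$ annihilates the subspace exactly when $h$ has a zero of order at least
$j+1$ at $1/3$.

\begin{lemma}
\label{lem:dual}
Let $j\ge-1$ and $\beta(\xi):=(1-3\xi)/(3-\xi)$.
\begin{enumerate}
\item[(a)] Suppose that the positive and negative parts of a real sequence
$(h_k)$ each have sum at most $1$, and that $\sum_kh_k\xi^k$ vanishes to order at
least $j+1$ at $1/3$. Then $|h_0|\le2\ve_j$.
\item[(b)] There are probability measures $\nu,\nu'$ on $\overline{\mathbb N}$
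with $\nu_0-\nu_0'=2\ve_j$ and $|h(\xi)|\le2|\beta(\xi)|^{j+1}$ for $|\xi|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), complete the two parts to probability measures by adding atoms at
$\infty$. The integral of the optimal residual $c+3^{-k}q(k)-\delta_{k,0}$
against their difference equals $-h_0$ and has modulus at most $2\ve_j$.

For (b), the Hahn--Banach theorem gives a signed measure of norm $1$ that
annihilates the subspace and has mass $\ve_j$ at $0$. It annihilates constants,
so its positive and negative parts each have mass $1/2$. Double them to obtain
$\nu$ and $\nu'$. The function $h/\beta^{j+1}$ is analytic in the unit disc and
continuous on its closure. On the unit circle, $|h|\le2$ and $|\beta|=1$. The
maximum principle finishes the proof.
\end{proof}

\subsection{Proof of Lem.~\ref{lem:thresholds}}

Put $r=j+1\ge1$. Lem.~\ref{lem:dual}(b) at $\xi=0$ gives $\ve_j\le3^{-r}$. For
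the other direction, expand $\beta^r=\sum_kb_k\xi^k$. On the unit circle
$|\beta|=1$ and $|\beta'|=8/|3-\xi|^2\le2$. By Parseval's identity,
$\sum_kb_k^2=1$ and $\sum_kk^2b_k^2\le4r^2$. Cauchy--Schwarz gives
\begin{align}
\Big(\sum_k|b_k|\Big)^2\le8r^2\sum_{k\ge0}\frac1{4r^2+k^2}\le2+2\pi r\le9r .
\end{align}
Applying Lem.~\ref{lem:dual}(a) to $\beta^r/(3\sqrt r)$ proves
Eq.~\eqref{eq:threshold-rate}.

The exact values have the following certificates.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{9pt}
\begin{tabular}{cccc}
\toprule
$j$ & $q(k)$ & range of $3^{-k}q(k)-\delta_{k,0}$ & $h(\xi)$\\
\midrule
$-1$ & $0$ & $[-1,0]$ & $1$\\
$0$ & $1$ & $[0,1/3]$ & $(1-3\xi)/3$\\
$1$ & $9(1-k)/10$ & $[-1/10,0]$ & $(1-3\xi)^2/10$\\
$2$ & $(k-2)(29k-35)/70$ & $[0,1/35]$ & $(1-3\xi)^3(1+\xi)/35$\\
\bottomrule
\end{tabular}
\end{center}
To check each range, evaluate at $k\le4$ and note that $|3^{-k}q(k)|$ is
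nonincreasing afterwards, with no change of sign. For $j=2$ the five values are
$0,\frac1{35},0,\frac{26}{945},\frac1{35}$. Centering the range with $c$ shows
that $2\ve_j$ is at most its length. In each row, $h$ meets the conditions of
Lem.~\ref{lem:dual}(a) and $h_0$ equals that length. For the last row, use
$35h=1-8\xi+18\xi^2-27\xi^4$.\qed

\section{DIPE with single-qubit Clifford ensemble}
\label{app:upper}

In this appendix $j$ is fixed, $n$ is large, and $g$ is any fixed function
supported on $\{0,\ldots,j\}$. Constants may depend on $g$. Let $\cH$ be the
space of real functions of the setting $U$, with norm
$\|F\|_{\cH}=(\bE_UF(U)^2)^{1/2}$. Define $\kappa(E)\in\cH$ by
$\kappa(E)(U)=g(\alpha_U(E))$.

\subsection{Two expansions of the one-setting mean}
\label{app:expansions}

Write $P\le U$ if $P_\ell\in\{I,U_\ell\}$ for every $\ell$, and let $1_P\in\cH$
be the indicator of this event. For fixed $U$, the errors that flip a given
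pattern $\bm x\in\{0,1\}^n$ form a coset of $\{P\le U\}$, up to phases. Moreover,
$d^{-1}\sum_{P\le U}P\rho P$ is the diagonal part of $\rho$ in the measured
basis. The sum of $\tr[E\rho E\sigma]$ over that coset is therefore
$d\sum_{\bm s}p_U^\rho(\bm s)p_U^\sigma(\bm s\oplus\bm x)$. The coset has $d$
elements. Multiplying by $g(|\bm x|)$ and summing over $\bm x$ proves
Eq.~\eqref{eq:error-expansion}.

Next put
$\lambda(P):=\sum_{\bm x}g(|\bm x|)\prod_{\ell:P_\ell\ne I}(-1)^{x_\ell}$, so
that $\lambda(\bI)=\bar g$ and $|\lambda(P)|\le Cn^j$. The Walsh coefficients of
$p_U^\rho$ are the numbers $\rho_P$ with $P\le U$. The convolution theorem and
Walsh inversion give
\begin{align}
\label{eq:pauli-expansion}
\mu^g=\sum_{P\ne\bI}\lambda(P)\rho_P\sigma_P\,1_P,\qquad
\kappa(E)=\frac1d\sum_P\lambda(P)\chi(E,P)\,1_P .
\end{align}

\subsection{A bound that is uniform in Bob's state}

For a function $a$ on $\cP_n$ with values in a real vector space, define
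\begin{align}
\label{eq:flip}
a'(Q):=\frac1d\sum_E(-1)^{n-|EQ|}a(E).
\end{align}
A one-qubit calculation gives
$d^{-1}\sum_Q(-1)^{n-|Q|}\chi(Q,P)=(-1)^{|P|}$. Hence $a\mapsto a'$ multiplies
the character $\chi(\cdot,P)$ by $(-1)^{|P|}$, and it preserves the $\ell_2$ norm.

\begin{lemma}
\label{lem:matrix}
For Haar-random $\psi$ and any $a:\cP_n\to\cH$,
\begin{align}
\bE_\psi\sup_\sigma\Big\|\sum_Ea(E)\Big(\tr[E\psi E\sigma]-\frac1d\Big)\Big\|_{\cH}
\le Cn^{3/2}\bigg[\max_E\|a(E)\|_{\cH}+\max_Q\|a'(Q)\|_{\cH}
+\Big(\frac1d\sum_E\|a(E)\|_{\cH}^2\Big)^{1/2}\bigg].
\end{align}
\end{lemma}

\begin{proof}
We use the matrix Gaussian series bound~\cite[Thm.~4.1.1]{tropp}. If
$G=\sum_i\gamma_iA_i$, with independent standard real Gaussians $\gamma_i$ and
fixed complex $d_1\times d_2$ matrices $A_i$, then
\begin{align}
\label{eq:nck}
\bE\|G\|_\infty\le\sqrt{2\ln(d_1+d_2)}\,
\max\{\|\bE GG^\dagger\|_\infty,\|\bE G^\dagger G\|_\infty\}^{1/2}.
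\end{align}
Separating real and imaginary parts extends it to complex Gaussian coefficients.

First let $a$ be real valued, and write $\Phi_a(A)=\sum_Ea(E)EAE$. We claim that
\begin{align}
\label{eq:scalar}
\bE\|\Phi_a(\psi-\bI/d)\|_\infty\le
Cn\big(\|a\|_\infty+\|a'\|_\infty+d^{-1/2}\|a\|_2\big).
\end{align}
Let $z,z'$ be independent complex Gaussian vectors with $\bE zz^\dagger=\bI$, and
realize $\psi$ as $zz^\dagger/\|z\|_2^2$. The length and direction of $z$ are
independent, so $\bE[zz^\dagger-z'z'^\dagger\mid\psi]=d\psi-\bI$. The vectors
$u=(z+z')/\sqrt2$ and $v=(z-z')/\sqrt2$ are again independent standard complex
Gaussians, and $zz^\dagger-z'z'^\dagger=uv^\dagger+vu^\dagger$. By Jensen's
inequality, the left side of Eq.~\eqref{eq:scalar} is at most
$(2/d)\,\bE\|G\|_\infty$ with $G=\Phi_a(uv^\dagger)$.

Let $W_a(v)$ be the $d\times d^2$ matrix with columns $a(E)Ev$. Since
$\tr[EE']=d\,\delta_{E,E'}$,
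\begin{align}
\bE_uG^\dagger G=d\,W_a(v)W_a(v)^\dagger .
\end{align}
The spin flip $A\mapsto\tilde A=Y^{\otimes n}A^TY^{\otimes n}$ multiplies each
Pauli operator $P$ by $(-1)^{|P|}$. Checking on Pauli operators gives
$\Phi_a(A)=\Phi_{a'}(\tilde A)$. With $\tilde u=Y^{\otimes n}\bar u$ and
$\tilde v=Y^{\otimes n}\bar v$, it follows that
$G^\dagger=\Phi_{a'}(\tilde u\tilde v^\dagger)$. These two vectors are also
independent standard Gaussians, so
\begin{align}
\bE_uGG^\dagger=d\,W_{a'}(\tilde v)W_{a'}(\tilde v)^\dagger .
\end{align}
Eq.~\eqref{eq:nck}, applied for fixed $v$, yields
$\bE_u\|G\|_\infty\le C\sqrt{nd}\,(\|W_a(v)\|_\infty+\|W_{a'}(\tilde v)\|_\infty)$.
The matrix $W_a(v)$ is itself a Gaussian series, with
$\bE W_aW_a^\dagger=\|a\|_2^2\bI$ and
$\bE W_a^\dagger W_a=d\operatorname{diag}(a(E)^2)$. Thus
$\bE\|W_a(v)\|_\infty\le C\sqrt n\,(\|a\|_2+\sqrt d\,\|a\|_\infty)$. The same
holds for $a'$, and $\|a'\|_2=\|a\|_2$. This proves Eq.~\eqref{eq:scalar}.

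For $\cH$-valued $a$, let $\gamma$ be a standard Gaussian vector in $\cH$. Then
$\|F\|_{\cH}=\sqrt{\pi/2}\,\bE_\gamma|\langle\gamma,F\rangle|$. Put
$a_\gamma(E)=\langle\gamma,a(E)\rangle$. The supremum in the lemma is at most
$\sqrt{\pi/2}\,\bE_\gamma\|\Phi_{a_\gamma}(\psi-\bI/d)\|_\infty$. Apply
Eq.~\eqref{eq:scalar} for each $\gamma$. The maximum of $d^2$ centered Gaussians
satisfies $\bE\|a_\gamma\|_\infty\le C\sqrt n\max_E\|a(E)\|_{\cH}$, and likewise
for $a'$. Finally, $\bE\|a_\gamma\|_2^2=\sum_E\|a(E)\|_{\cH}^2$.
\end{proof}

\subsection{Reduction to low-weight errors}

Put $K=n/100$. The number of Pauli operators of weight at most $K$ is
$L\le(3en/K)^K\le d^{1/10}$.

\begin{lemma}
\label{lem:low}
There is a Pauli-invariant set $\cG_n$ of Haar measure $1-e^{-\Omega(n)}$ such
that every $\psi\in\cG_n$ satisfies
\begin{align}
\label{eq:flat}
\max_{P\ne\bI}\psi_P^2\le Cn/d,\qquad
\max_{U,\bm s}p_U^\psi(\bm s)\le Cn/d,
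\end{align}
and, for $\rho=\psi$, every fixed $g$ supported on $\{0,\ldots,j\}$, and every
state $\sigma$,
\begin{align}
\label{eq:low}
\Big\|\mu^g-\sum_{|E|\le K}\tr[E\psi E\sigma]\,\kappa(E)\Big\|_{\cH}
\le e^{-\Omega(n)} .
\end{align}
\end{lemma}

\begin{proof}
L\'evy's lemma gives $\bP(|\psi_P|>t)\le2e^{-\Omega(dt^2)}$ for $P\ne\bI$. For a
unit vector $x$, $\bP(|\langle x|\psi\rangle|^2>t)=(1-t)^{d-1}$. Union bounds
over $4^n$ Pauli operators and $6^n$ product eigenvectors prove
Eq.~\eqref{eq:flat} outside a set of measure $e^{-\Omega(n)}$.

By linearity, it suffices to prove Eq.~\eqref{eq:low} for the $j+1$ indicator
functions $g$. Split Eq.~\eqref{eq:error-expansion} as
$\mu^g=\mu^{\rm lo}+\mu^{\rm hi}$, according to whether $|E|\le K$ or $|E|>K$.
The sum in Eq.~\eqref{eq:low} differs from $\mu^{\rm lo}$ by at most $CL/d$. Let
$\Pi$ project $\cH$ onto the span of the functions that depend on at most $n/4$
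coordinates of $U$. Since $\kappa(E)$ depends on only $|E|$ coordinates,
$\Pi\mu^{\rm lo}=\mu^{\rm lo}$. Therefore
\begin{align}
\mu^{\rm hi}=(1-\Pi)\mu^g+\Pi\mu^{\rm hi},
\end{align}
and we bound these two terms separately.

\textbf{The first term.} Define $T:\ell_2(\cP_n)\to\cH$ by $Tv=\sum_Pv_P1_P$.
This map is a tensor power. On one qubit, $TT^*F=\bE F+F/3$, which has
eigenvalue $4/3$ on constants and $1/3$ on their two-dimensional complement.
(The top eigenvalue also appears in Ref.~\cite{acharya}.) On $n$ qubits, $TT^*$
has eigenvalues $(4/3)^n4^{-k}$ with multiplicities $\binom nk2^k$. The
projection $\Pi$ selects the eigenspaces with $k\le n/4$. Hence
\begin{align}
\|(1-\Pi)T\|_\infty^2&\le(4/3)^n4^{-n/4}=(8/9)^{n/2},\label{eq:T-norm}\\
\sum_P\|\Pi1_P\|_{\cH}^2=\tr[\Pi TT^*]
&=d\;\bP\big(\mathrm{Bin}(n,1/3)\le n/4\big)\le d\,e^{-n/72},\label{eq:T-trace}
\end{align}
where the last step is Hoeffding's inequality. By Eq.~\eqref{eq:pauli-expansion},
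$\mu^g=Tv$ with $v_\bI=0$ and $v_P=\lambda(P)\psi_P\sigma_P$ otherwise.
Eq.~\eqref{eq:flat} and $\sum_P\sigma_P^2\le d$ give $\|v\|_2^2\le Cn^{2j+1}$.
Thus $\|(1-\Pi)\mu^g\|_{\cH}^2\le Cn^{2j+1}(8/9)^{n/2}$ for every $\sigma$.

\textbf{The second term.} Apply Lem.~\ref{lem:matrix} with $a(E)=\Pi\kappa(E)$
for $|E|>K$ and $a(E)=0$ otherwise. We estimate its three quantities in turn.
For $|E|=k>K$,
\begin{align}
\|a(E)\|_{\cH}^2\le C\,\bP\big(\mathrm{Bin}(k,2/3)\le j\big)\le Cn^j3^{-K}.
\end{align}
In Eq.~\eqref{eq:pauli-expansion}, multiplying $\chi(\cdot,P)$ by $(-1)^{|P|}$
complements the flip pattern. Hence $\kappa'(Q)(U)=g(n-\alpha_U(Q))$. Each qubit
is flipped independently with probability at most $2/3$, so
$\|\kappa'(Q)\|_{\cH}^2\le C\binom nj(2/3)^{n-j}$. By Eq.~\eqref{eq:flip},
deleting the $L$ low-weight terms changes the transform by at most $CL/d$.
Therefore
\begin{align}
\|a'(Q)\|_{\cH}\le Cn^{j/2}(2/3)^{n/2}+CL/d .
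\end{align}
Finally, orthogonality of the characters and
Eqs.~\eqref{eq:pauli-expansion} and \eqref{eq:T-trace} give
\begin{align}
\frac1d\sum_E\|a(E)\|_{\cH}^2\le\frac1d\sum_E\|\Pi\kappa(E)\|_{\cH}^2
=\frac1d\sum_P\lambda(P)^2\|\Pi1_P\|_{\cH}^2\le Cn^{2j}e^{-n/72}.
\end{align}
It follows that $\bE_\psi\sup_\sigma\|\Pi\mu^{\rm hi}\|_{\cH}\le e^{-\Omega(n)}$.
By Markov's inequality, the supremum is exponentially small outside a set of
exponentially small measure.

Let $\cG_n$ consist of all pure states that obey Eq.~\eqref{eq:flat} and obey
Eq.~\eqref{eq:low} for all $\sigma$ and the $j+1$ indicator functions, with the
constants just obtained. Conjugating $\psi$ and $\sigma$ by the same Pauli
operator preserves the left sides of these inequalities. Thus $\cG_n$ is Pauli
invariant.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:upper}}

First take $\rho=\psi\in\cG_n$. By Eq.~\eqref{eq:flat}, the $L$ unit vectors
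$E|\psi\rangle$ with $|E|\le K$ have pairwise overlaps of modulus at most
$C\sqrt{n/d}$. Their Gram matrix has norm at most $1+CL\sqrt{n/d}$, and so does
$\sum_{|E|\le K}E\psi E$. The numbers $F_k:=\sum_{|E|=k}\tr[E\psi E\sigma]$
therefore satisfy
\begin{align}
F_k\ge0,\qquad F_0=\tr[\psi\sigma],\qquad
F:=\sum_{k\le K}F_k\le1+e^{-\Omega(n)} .
\end{align}
For every fixed $g$, Eq.~\eqref{eq:low} now gives
\begin{align}
\label{eq:mu-bounded}
\|\mu^g\|_{\cH}\le F\,\|g\|_\infty+e^{-\Omega(n)}\le C .
\end{align}

\textbf{The bias.} Let $(c,q,g)$ define $f^{(j)}$. By Eqs.~\eqref{eq:response}
and \eqref{eq:low}, up to an error $e^{-\Omega(n)}$,
\begin{align}
\bE\wh X_{f^{(j)}}-F_0
=\sum_{k\le K}F_k\big(c+3^{-k}q(k)-\delta_{k,0}\big)+(1-F)\,c .
\end{align}
Letting $k\to\infty$ in Eq.~\eqref{eq:threshold} shows that $|c|\le\ve_j$. The
right side thus has modulus at most $\ve_j(F+|1-F|)$, which proves
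Eq.~\eqref{eq:bias}.

The left sides of Eqs.~\eqref{eq:bias}, \eqref{eq:flat}, and
\eqref{eq:mu-bounded} are convex in Alice's state. These bounds therefore hold on
the convex hull of $\cG_n$, where we take $\rho$ from now on.

\textbf{The variance.} The constant $c$ does not affect the variance, so we apply
Eq.~\eqref{eq:variance} to $f_g$. Eq.~\eqref{eq:mu-bounded} gives
$\bE\mu_U^2\le C$. The same equation for the function $g^2$ gives
\begin{align}
d\,\bE\,g(D)^2=\sum_{i\le j}\binom nig(i)^2+\bE_U\mu_U^{g^2}\le Cn^j .
\end{align}
Hence $\bE f_g^2\le2d^2\,\bE\,g(D)^2+2\bar g^2\le Cn^jd$.

Only $\cO(n^j)$ strings lie within distance $j$ of a given string. The bound
$p_U^\rho\le Cn/d$ thus gives $|\bE_{\bm s}f_g(\bm s,\bm t)|\le Cn^{j+1}$ for
every $\bm t$, so $J_B\le Cn^{2j+2}$. The same bound and Young's convolution
inequality give
\begin{align}
J_A\le2\bar g^2+\frac{Cn}d\sum_{\bm s}
\Big(d\sum_{\bm t}g(D(\bm s,\bm t))\,p_U^\sigma(\bm t)\Big)^2
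\le Cn^{2j}+Cn^{2j+1}d\,\|p_U^\sigma\|_2^2 .
\end{align}
On one qubit, the projector onto equal outcomes of two copies averages over the
three axes to $(\bI+\mathbb F)/3$, where $\mathbb F$ is the swap. This operator
has norm $2/3$, so $\bE_U\|p_U^\sigma\|_2^2\le(2/3)^n$. Therefore
$\bE[J_A+J_B]\le Cn^{2j+2}(4/3)^n$, and Eq.~\eqref{eq:var-upper} follows.\qed

\section{DIPE with adaptive separable measurements}
\label{app:lower}

\subsection{Proof of Lem.~\ref{lem:urn}}

By convexity of total variation, we may fix the randomness of the measurement
rule. We may also assume $m^{3/2}\le d/3$, since otherwise the claim is trivial
for a large enough $C$. Each POVM has the form $\{\omega_x\proj x\}_x$ with
$\sum_x\omega_x=d$. For $1\le t\le m$ put
\begin{align}
S_t=\sum_{i\le t}\proj{x_i},\qquad
\Gamma_t=\sum_{\substack{i,k\le t\\ i\ne k}}|\langle x_i|x_k\rangle|^2
=\|S_t\|_2^2-t .
\end{align}

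\textbf{1. The posterior mean.} Let $\mathsf a^\dagger(v)$ and $\mathsf a(v)$ be
the creation and annihilation operators on the bosonic Fock space over
$\mathbb C^d$. Put
$\Psi=\mathsf a^\dagger(x_1)\cdots\mathsf a^\dagger(x_t)|\mathrm{vac}\rangle$.
Its squared norm is the permanent of the Gram matrix of the $x_i$. The Haar
average of $\psi^{\otimes t}$ is the normalized symmetric projector, so
\begin{align}
\label{eq:permanent}
\bE_\psi\prod_{i\le t}|\langle x_i|\psi\rangle|^2
=\frac{\|\Psi\|^2}{d(d+1)\cdots(d+t-1)} .
\end{align}
Given the first $t$ outcomes, the density of $\psi$ is proportional to the
product on the left. For a unit vector $v$, one has
$\|\mathsf a^\dagger(v)\Psi\|^2=\|\Psi\|^2+\|\mathsf a(v)\Psi\|^2$. Using
Eq.~\eqref{eq:permanent} with $t$ and $t+1$ vectors gives
\begin{align}
\label{eq:posterior}
\bE[\psi\mid x_1,\ldots,x_t]=\frac{\bI+M_t}{d+t},\qquad
\langle v|M_t|v\rangle:=\frac{\|\mathsf a(v)\Psi\|^2}{\|\Psi\|^2}.
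\end{align}
Here $M_t\succeq0$ and $\tr M_t=t$. We must show that $M_t$ is close to $S_t$.

\textbf{2. Most modes are singly occupied.} Fix $i\le t$ and write
$\Psi=\mathsf a^\dagger(x_i)\Psi^{(i)}$. The number operator
$\mathsf n_i=\mathsf a^\dagger(x_i)\mathsf a(x_i)$ takes only values at least $1$
on $\Psi$. Let $\theta_i$ be the fraction of $\|\Psi\|^2$ in the eigenspace
$\mathsf n_i=1$. Split a vector $v$ into its components parallel and orthogonal
to $x_i$. The annihilation operator of the orthogonal component commutes with
$\mathsf n_i$. The part of $\mathsf a(v)\Psi$ with $\mathsf n_i=0$ therefore has
squared norm $|\langle x_i|v\rangle|^2\theta_i\|\Psi\|^2$. Thus
$M_t\succeq\theta_i\proj{x_i}$. The square root is operator monotone, so
\begin{align}
\label{eq:sqrt}
\langle x_i|M_t^{1/2}|x_i\rangle\ge\sqrt{\theta_i}\ge\theta_i .
\end{align}

We control $\theta_i$ through an exact inverse moment. Expanding in eigenspaces
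of $\mathsf n_i$ gives
$\langle\mathsf n_i^{-1}\rangle=\|\Psi^{(i)}\|^2/\|\Psi\|^2$, where the bracket
is the expectation in the state $\Psi/\|\Psi\|$. By Eq.~\eqref{eq:permanent},
\begin{align}
\bE\big[|\langle x_i|\psi\rangle|^{-2}\mid x_1,\ldots,x_t\big]
=(d+t-1)\,\langle\mathsf n_i^{-1}\rangle .
\end{align}
Now condition instead on $\psi$ and the first $i-1$ outcomes. Almost surely,
$\psi$ is orthogonal to none of the finitely many measurement vectors. Born's
rule then shows that $|\langle x_i|\psi\rangle|^{-2}$ has conditional mean
$\sum_x\omega_x=d$. Hence $\bE\langle\mathsf n_i^{-1}\rangle=d/(d+t-1)$, whatever
the measurement rule. Since $\langle\mathsf n_i^{-1}\rangle\le(1+\theta_i)/2$,
\begin{align}
\label{eq:theta}
\bE[1-\theta_i]\le2t/d .
\end{align}

\textbf{3. The outcomes are nearly orthogonal.} By Eq.~\eqref{eq:posterior}, the
next outcome is $x$ with probability $\omega_x(1+\langle x|M_t|x\rangle)/(d+t)$.
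Also $\Gamma_{t+1}=\Gamma_t+2\langle x_{t+1}|S_t|x_{t+1}\rangle$. Therefore
\begin{align}
\bE\Gamma_{t+1}\le\bE\Gamma_t+\frac{2(t+t\,\bE\|S_t\|_\infty)}d
\le\bE\Gamma_t+\frac{4t}d\sqrt{t+\bE\Gamma_t}\,.
\end{align}
If $\bE\Gamma_t\le t$, the increment is at most $4\sqrt2\,t^{3/2}/d$. Starting
from $\Gamma_1=0$, induction gives
\begin{align}
\label{eq:gamma}
\bE\Gamma_t\le3t^{5/2}/d\le t\qquad(t\le m).
\end{align}

\textbf{4. Comparison with the urn.} Eq.~\eqref{eq:sqrt} implies
\begin{align}
\|M_t^{1/2}-S_t\|_2^2
=t-2\sum_{i\le t}\langle x_i|M_t^{1/2}|x_i\rangle+t+\Gamma_t
\le2\sum_{i\le t}(1-\theta_i)+\Gamma_t .
\end{align}
By Eqs.~\eqref{eq:theta} and \eqref{eq:gamma}, its mean is at most $7t^{5/2}/d$.
The Gram matrix $G$ of the $x_i$ has the same nonzero eigenvalues as $S_t$, so
$\|S_t^2-S_t\|_1=\|G(G-\bI)\|_1\le\|S_t\|_2\sqrt{\Gamma_t}$. It follows that
\begin{align}
\|M_t-S_t\|_1\le\|M_t^{1/2}-S_t\|_2\big(\sqrt t+\|S_t\|_2\big)
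+\|S_t\|_2\sqrt{\Gamma_t}\,.
\end{align}
Cauchy--Schwarz and $\bE\|S_t\|_2^2\le2t$ give
$\bE\|M_t-S_t\|_1\le Ct^{7/4}d^{-1/2}$. Couple the two processes optimally at
each step for as long as their records agree. The probability that they ever
disagree is at most
\begin{align}
\sum_{1\le t<m}\frac{\bE\|M_t-S_t\|_1}{2(d+t)}\le Cm^{11/4}d^{-3/2},
\end{align}
where the expectations refer to the Haar process.\qed

\subsection{Distinguishing two noisy copies}

\begin{proposition}
\label{prop:two}
Let $\cE$ and $\cE'$ be Pauli channels with $\cE(P)=e(|P|)P$ and
$\cE'(P)=e'(|P|)P$. Put
\begin{align}
\eta^2:=\bE_{w\sim\mathrm{Bin}(n,1/2)}\big(e(w)-e'(w)\big)^2 .
\end{align}
Draw $\psi$ from the Haar measure and run a separable protocol with $m$
measurements in total. Its records on the inputs $(\psi,\cE(\psi))$ and
$(\psi,\cE'(\psi))$, averaged over $\psi$, have total variation distance at most
$2\eta m/\sqrt d+Cm^{11/4}d^{-3/2}$.
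\end{proposition}

\begin{proof}
Again fix the protocol's randomness and assume $m^{3/2}\le d/3$. Let $y_t$ be the
product vector observed at step $t$. Put $b_t=1$ if Bob measures at that step and
$b_t=0$ otherwise. The value of $b_t$ is determined by the earlier outcomes.

\textbf{Removing the hidden variables.} Draw independent errors $E_1,\ldots,E_m$
from the error distribution of $\cE$. Step $t$ is equivalent to measuring $\psi$
with the effects conjugated by $E_t^{b_t}$. Apply Lem.~\ref{lem:urn} for each
fixed list of errors. The resulting urn process has the following description.
With probability $d/(d+t)$, step $t+1$ has no parent, and $y$ is drawn with
probability $\omega_y/d$. Otherwise it has a uniformly random parent $i\le t$,
and $y$ is drawn with probability
\begin{align}
\omega_y\,\big|\langle y|E_{t+1}^{b_{t+1}}E_i^{b_i}|y_i\rangle\big|^2 .
\end{align}

The parents can be drawn in advance, independently of the errors. Each
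parent--child edge is present with probability at most $1/d$. Edges with
different children are independent, and edges with the same child exclude each
other. Two edges therefore share a vertex with probability at most
$2\binom m3/d^2\le m^3/d^2$. When no two edges do so, each $E_i$ enters at most
one draw. In that case, using fresh independent errors in every draw leaves the
law of the record unchanged.

The true record is thus within total variation $Cm^{11/4}d^{-3/2}$ of the process
$\mathsf Q$ in which step $t+1$ measures the state
\begin{align}
\label{eq:markov}
\frac1{d+t}\Big(\bI+\sum_{i\le t}\cE^{\,b_i+b_{t+1}}(\proj{y_i})\Big).
\end{align}
Powers of $\cE$ denote composition, and we used $m^3/d^2\le m^{11/4}d^{-3/2}$.
Define $\mathsf Q'$ from $\cE'$ in the same way. Both processes depend only on
the visible record.

\textbf{Comparing the two processes.} For $b\in\{0,1\}$ put
\begin{align}
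\Delta_i^{(b)}=\big(\cE^{\,b_i+b}-\cE'^{\,b_i+b}\big)(\proj{y_i}),\qquad
V_t^{(b)}=\sum_{i\le t}\Delta_i^{(b)} .
\end{align}
For a pure product state, the squared coefficients of the Pauli operators with
any given support sum to $1$. Moreover, $|e^2-e'^2|\le2|e-e'|$. Parseval's
identity gives $\|\Delta_i^{(b)}\|_2\le2\eta$. This is the only place where
separability is used.

Under $\mathsf Q$, the law of $y_{t+1}$ is a mixture that gives weight $d/(d+t)$
to the distribution $\omega_y/d$. Under that distribution, $\proj y$ has mean
$\bI/d$. Both channels are unital, so $\Delta_{t+1}^{(b)}$ has mean zero there.
The remaining weight is at most $t/d$. Hence
$\zeta_t:=\bE_{\mathsf Q}\|V_t^{(b)}\|_2^2$ obeys
\begin{align}
\zeta_{t+1}\le\zeta_t+4\eta^2+4\eta\,\frac td\sqrt{\zeta_t},\qquad\zeta_0=0 .
\end{align}
Since $t^{3/2}\le d/3$, induction gives $\zeta_t\le8\eta^2t$.

Fix a history and write $V=V_t^{(b_{t+1})}$. The two states in
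Eq.~\eqref{eq:markov} differ by $V/(d+t)$, and each dominates $\bI/(d+t)$. The
$\chi^2$ divergence between the laws of the next outcome is therefore at most
\begin{align}
\frac1{d+t}\sum_y\omega_y\langle y|V|y\rangle^2
\le\frac1d\sum_y\omega_y\langle y|V^2|y\rangle=\frac{\|V\|_2^2}d .
\end{align}
Relative entropy is bounded by the $\chi^2$ divergence. Its chain rule, with both
values of $b$ included, gives
\begin{align}
\mathrm{KL}(\mathsf Q\,\|\,\mathsf Q')\le\sum_{t<m}\frac{16\eta^2t}d
\le\frac{8\eta^2m^2}d .
\end{align}
By Pinsker's inequality, $\mathsf Q$ and $\mathsf Q'$ are within total variation
$2\eta m/\sqrt d$. The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}

Take $\nu,\nu'$ from Lem.~\ref{lem:dual}(b) with index $j-1$. Define $\cE$ as
follows. Draw $k\sim\nu$. If $k$ is finite, apply $k$ independent errors, each
uniform among the $3n$ Pauli operators of weight one. If $k=\infty$, apply a
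uniform element of $\cP_n$. Define $\cE'$ from $\nu'$ in the same way.

\textbf{The channels are close on product states.} One random weight-one error
multiplies a Pauli operator of weight $w$ by $\xi_w=1-4w/(3n)\in[-1/3,1]$ on
average. Thus $e(w)-e'(w)=h(\xi_w)$ for $w\ge1$, with $h$ from Eq.~\eqref{eq:h},
and $e(0)=e'(0)$. Furthermore, $|\beta(\xi_w)|\le|1-3\xi_w|/2=|1-2w/n|$. The even
moments of a sum of independent signs are at most those of a Gaussian with the
same variance, so
\begin{align}
\label{eq:eta}
\eta^2\le4\,\bE(1-2w/n)^{2j}\le4\,(2j-1)!!\,n^{-j}\le4\,(j/n)^j .
\end{align}
For $j=0$ this reads $\eta^2\le4$.

\textbf{The overlaps are separated.} We always have
$\tr[\psi\,\cE(\psi)]\ge\nu_0$. Given any $k\ne0$, the total error is
proportional to the identity with probability at most $1/(3n)$. For finite $k$,
this is because the last error must undo the others. For $k=\infty$ the
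probability is $4^{-n}$. The first bound in Eq.~\eqref{eq:flat} holds with an
absolute constant and with probability $1-o(1)$. On that event,
\begin{align}
\tr[\psi\,\cE'(\psi)]\le\nu_0'+\frac1{3n}+\frac{Cn}d\le\nu_0'+\frac1n .
\end{align}
The gap between the two bounds is $2\ve_{j-1}-1/n>2\ve$. Given a protocol as in
Def.~\ref{def:typ}, compare its output with the midpoint of this gap. This test
identifies the channel with probability at least $0.99\cdot\frac23-o(1)$ under
each hypothesis. The two records must therefore have total variation distance at
least $0.32-o(1)$.

\textbf{Conclusion.} Suppose that $N<\frac1{40}\sqrt{(n/j)^jd}$, and pad the
protocol to exactly $m=2N$ measurements. By Eq.~\eqref{eq:eta},
$2\eta m/\sqrt d\le1/5$. The assumption on $\ve$ and Lem.~\ref{lem:thresholds}
give $1/n<\ve_{j-1}\le3^{-j}$, so $j<\log_3n$. Hence
\begin{align}
m^{11/4}d^{-3/2}\le d^{-1/8}n^{\cO(\log n)}=o(1),
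\end{align}
uniformly in $j$. Prop.~\ref{prop:two} bounds the total variation distance by
$1/5+o(1)$. This is a contradiction once $n$ exceeds an absolute constant.\qed

\end{document}
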